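# SECOND ORDER OPTIMALITY CONDITIONS ALONG RAYS FOR NONLINEAR PROGRAMMING WITH ONE-SIDED HESSIAN BOUNDS

Claude

*Autonomous unpublished manuscript*

*Abstract.* The sufficient optimality condition of Liu and Křížek for $C^{1,1}$ problems tests the Lagrangian only along rays. It is known to hold also for $\ell$-stable data. We prove it for lower semicontinuous Lagrangians whose Hessians satisfy a one-sided eigenvalue inequality wherever the gradient is large. The Kuhn-Tucker equation is replaced by the requirement that the lower second order derivative exceeds $-\infty$ in almost every direction. Among Hessian bounds given by closed, orthogonally invariant, downward closed cones, the condition is valid exactly for the cones which omit $\operatorname{diag}(1,0,-1,\dots,-1)$. A version with a locally uniform positive bound in almost every direction is valid exactly for those which omit $\operatorname{diag}(1,0,\dots,0)$.

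*Keywords:* nonlinear programming, second order conditions, Peano derivative, $\ell$-stable functions, viscosity supersolutions

*MSC 2020:* 90C30, 90C46, 49J52

## 1. Introduction

A second order condition is especially convenient if it involves only the restrictions of the data to rays. Liu and Křížek [12, Theorem 3.9] proved such a condition for constrained problems with $C^{1,1}$ data: a Kuhn-Tucker point is a strict local minimum if all cluster values of the second order difference quotient of the Lagrangian are positive along every tangent ray. Ginchev, Guerraggio and Rocca extended it to vector problems [5], and asked in [6] when derivatives along rays may replace derivatives of Hadamard type. Bednařík and Pastor [1] showed that $\ell$-stability, a Lipschitz condition on the first derivative at one point, is enough. Constrained problems with $\ell$-stable data or stable derivatives are treated in [4, 7, 15]. These are the closest earlier results known to us.

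Conditions of Hadamard type need no regularity (see [10, 14] and [13, Theorem 13.24]), but they require a limit over all sequences tangent to the given direction. Conditions based on second order subdifferentials [11] likewise use information off the rays.

Let $E_n$, $n\ge2$, be the Euclidean space. We call $\bar x\in U\subset E_n$ a *minimum of order two* of $f$ on $U$ if, for some $c>0$,
$$f(x)\ge f(\bar x)+c\|x-\bar x\|^2\qquad\text{for all }x\in U\text{ near }\bar x .$$
The following example, in the spirit of Peano's classical one, shows that $C^{1,1}$ cannot be relaxed within the Hölder or Sobolev scales.

**Example 1.1.** Fix a smooth radial function $\chi:E_n\to[0,1]$ with compact support in $\{1/4<\|x\|<2\}$ and equal to $1$ on $\{1/2\le\|x\|\le1\}$. Let $\zeta\ge0$ be smooth on $E_1$, zero outside $[1/2,2]$, with $\zeta(1)=1$. Put
$$f(x)=\|x\|^2-2\sum_{j\ge3}4^{-j}\chi(2^jx)\,\zeta(j2^jx_n).$$
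Each point lies in the supports of at most three terms. As $x\to0$,
$$f=O(\|x\|^2),\qquad \nabla f=O(\|x\|\,|\log\|x\||),\qquad \nabla^2f=O(\log^2\|x\|).\tag{1.1}$$
Thus $f\in C^1\cap W^{2,q}_{\rm loc}$ for all $q<\infty$. On the support of the $j$th term, $0<x_n/\|x\|\le8/j$. Hence every ray meets only finitely many supports, and $f(td)=t^2\|d\|^2$ for each $d$ and all sufficiently small $t>0$. Nevertheless, $f(x)<0$ when $\|x\|=2^{-j}$ and $x_n=2^{-j}/j$.

Our aim is to replace restrictions on the size of the derivatives by a restriction on the shape of the Hessian. In Section 2 we introduce balanced functions, whose positive curvature is controlled by their negative curvature wherever the gradient is large. They include continuous $\ell$-stable functions at critical points, semiconcave functions, functions with bounded Laplacian, and some functions discontinuous at $\bar x$.

In Section 3 we prove sufficient conditions for problems with balanced stationary Lagrangians (Theorem 3.2). For stable constraints and a Kuhn-Tucker point we also obtain an equivalence (Theorem 3.6). In Section 4 we determine all orthogonally invariant one-sided conic Hessian bounds under which the conditions are valid. Sharpness is claimed within this family of hypotheses, not among all classes of functions.

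The tools come from elliptic equations. The idea of imposing an inequality only where the gradient is large, and the estimates in Lemma 2.3, are taken from Imbert and Silvestre [9]. Lemma 2.4 uses a growth lemma iteration of the Landis type. The thresholds in Section 4 reflect the question whether lines are polar sets, and the power and logarithmic profiles used below are standard in that subject (cf. Harvey and Lawson [8]).

## 2. The generalized second order directional derivative for balanced functions

We write $B(z,r)$ for an open ball, $a^-=\max\{-a,0\}$, and $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ for the eigenvalues of a symmetric matrix $A$. The point $\bar x$ is fixed, and in proofs we take $\bar x=0$. For a real function $u$ defined near $\bar x$ set
$$u_t(d)=2t^{-2}\big(u(\bar x+td)-u(\bar x)\big),\qquad \underline\partial^2u(d)=\liminf_{t\to0^+}u_t(d).$$
If $u\in C^{1,1}$ and $\nabla u(\bar x)=0$, then $\underline\partial^2u(d)$ is the least element of the set $\partial_*^2u(\bar x)(d,d)$ of [12]. We also use
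$$\underline\partial_e^2u(d)=\sup\{b\in E_1\mid \underline\partial^2u\ge b\text{ a.e. in some neighbourhood of }d\},$$
$$\mathrm d^2u(d)=\liminf_{t\to0^+,\ d'\to d}u_t(d').$$
The first is still computed from limits along fixed rays. The second is the derivative of Hadamard type. All three derivatives are positively homogeneous of degree two, and
$$\mathrm d^2u\le\underline\partial^2u,\qquad \mathrm d^2u\le\underline\partial_e^2u.\tag{2.1}$$

A *subjet* of $u$ at $x$ is a pair $(\nabla\varphi(x),\nabla^2\varphi(x))$, where $\varphi$ is $C^2$ near $x$ and $u-\varphi$ has a local minimum at $x$ (see [2]). If $u$ is $C^2$ near $x$, every subjet $(p,A)$ satisfies $p=\nabla u(x)$ and $A\le\nabla^2u(x)$.

**Definition 2.1.** Let $\theta\ge0$. A real function $u$, lower semicontinuous near $\bar x$, is *$\theta$-balanced*, written $u\in\mathcal B_\theta$, if there is $C>0$ such that every subjet $(p,A)$ at every $x\ne\bar x$ near $\bar x$ satisfies
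$$\|p\|>C\|x-\bar x\|\ \Longrightarrow\ \sigma_1(A)\le C\frac{\|p\|}{\|x-\bar x\|}+C\sigma_2(A)^-+\theta\sigma_n(A)^-.\tag{2.2}$$
We put
$$\mathcal B=\bigcup_{\theta\ge0}\mathcal B_\theta,\qquad \mathcal B_{<1}=\bigcup_{0\le\theta<1}\mathcal B_\theta,\qquad \mathcal B_\pm=\{u\mid u\in\mathcal B,\ -u\in\mathcal B\}.$$
A function $u$ is *stationary* if $\underline\partial^2u(d)>-\infty$ for almost every $d\in E_n$.

The first term on the right of (2.2) exceeds $C^2$, so an additive constant can be absorbed by enlarging $C$. For $n=2$ we have $\mathcal B=\mathcal B_0$.

**Example 2.2.** (a) Call $u$ *stable* if it is differentiable at $\bar x$ and, for some $C$ and all small $r>0$,
$$|u(x)-u(y)-\nabla u(\bar x)(x-y)|\le Cr\|x-y\|\qquad\forall x,y\in B(\bar x,r).$$
By the mean value inequality, this covers $C^{1,1}$ functions and the functions with stable derivative of [7]. It also covers continuous $\ell$-stable functions, which are differentiable at $\bar x$ by [1]. A stable function is stationary if and only if $\nabla u(\bar x)=0$. In that case all subjets of $\pm u$ have $\|p\|\le C\|x-\bar x\|$. So (2.2) holds vacuously, and $u\in\mathcal B_0\cap\mathcal B_\pm$.

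(b) If $u$ is semiconcave, i.e., $u-C\|\cdot\|^2$ is concave near $\bar x$, then $\sigma_1(A)\le2C$ and $u\in\mathcal B_0$.

(c) If $u$ is continuous and $\Delta u\le C$ in distributions, its subjets satisfy $\operatorname{tr}A\le C$. Hence $\sigma_1(A)\le C+(n-1)\sigma_n(A)^-$ and $u\in\mathcal B$. If $\Delta u$ is bounded, then $u\in\mathcal B_\pm$.

(d) Let $\|e\|=1$, and let $\zeta_0:E_n\to[0,1]$ be smooth, supported in $B(0,1/4)$ and equal to $1$ on $B(0,1/8)$. Put
$$u(x)=\|x\|^2+\sum_{j\ge2}\zeta_0(z_j)\min\{1,4^{-j}\|z_j\|^{-1}\},\qquad z_j=2^jx-e.$$
The terms have disjoint supports. For $4^{-j}<\|z_j\|<1/8$ the Hessian has eigenvalues $2+2s,2-s,\dots,2-s$, where $s=\|z_j\|^{-3}$, so $\sigma_1\le6+2\sigma_2^-$. For $\|z_j\|\le4^{-j}$ all subjets have $A\le2I$. At the remaining points $x\neq0$ the Hessian is uniformly bounded. Thus $u\in\mathcal B_0$ at $\bar x=0$, and $u$ is stationary. It is discontinuous at $0$, since $u(2^{-j}e)>1$.

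Let $u\in\mathcal B_\theta$. A pair $(q,A)$ is a subjet of $u_t$ at $z$ exactly when $(tq/2,A/2)$ is a subjet of $u$ at $\bar x+tz$. Put $K=\max\{1,4C\}$. For all small $t$, the subjets of $u_t$ in $\{1/4<\|z\|<2\}$ then satisfy
$$\|q\|>K\ \Longrightarrow\ \sigma_1(A)\le K\|q\|+K\sigma_2(A)^-+\theta\sigma_n(A)^-.\tag{2.3}$$

For $\Lambda\ge1$ and $\gamma>0$, let $S(\Lambda,\gamma)$ consist of the real lower semicontinuous functions whose subjets with $\|q\|\ge\gamma$ satisfy
$$\operatorname{tr}A^+\le\Lambda(\operatorname{tr}A^-+\|q\|).$$
Here $A^\pm\ge0$ are the positive and negative parts of $A$.

**Lemma 2.3** (Imbert and Silvestre).

(i) *There are $\varepsilon_0,\varepsilon,c>0$, depending only on $n,\Lambda$, such that if $w\in S(\Lambda,\varepsilon_0)$ is nonnegative on $B(0,2)$ and $\inf_{B(0,1)}w\le1$, then*
$$\operatorname{meas}\{z\in B(0,1)\mid w(z)>s\}\le cs^{-\varepsilon}\qquad\forall s>0.$$

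(ii) *Let $w\ge0$ be continuous on the closed unit ball, with $\pm w\in S(\Lambda,\gamma)$ in its interior and $\inf_{B(0,1/2)}w\le M$. Then $w$ is Hölder continuous on $B(0,1/4)$, with exponent and constant depending only on $n,\Lambda,\gamma,M$.*

*Proof.* Part (i) is [9, Theorem 5.1]. Part (ii) is the Harnack inequality [9, Theorem 1.3] followed by the Hölder estimate [9, Theorem 1.1] on $B(0,1/2)$. □

We use (i) in the following form. Given $u\in\mathcal B$ and $\delta>0$, there is $P>1$ such that, for all small $t$ and all $\|d\|=1$, $0<r\le1/4$, $\eta\ge Pr$, $b\in E_1$,
$$\begin{gathered}\inf_{B(d,2r)}u_t\ge b\quad\text{and}\quad\inf_{B(d,r)}u_t\le b+\eta\\ \Longrightarrow\quad\operatorname{meas}\{z\in B(d,r)\mid u_t(z)>b+P\eta\}\le\delta\operatorname{meas}B(d,r).\end{gathered}\tag{2.4}$$
Indeed, by (2.3) the function $w(z)=(u_t(d+rz)-b)/\eta$ belongs to $S(n(K+\theta),2Kr/\eta)$ on $B(0,2)$. So any $P>1$ with $2K/P\le\varepsilon_0$ and $cP^{-\varepsilon}\le\delta\operatorname{meas}B(0,1)$ will do.

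We also use an elementary fact:

(F) If each set of a sequence of measurable subsets of a ball has measure at least $\delta$, then so has the set of points belonging to infinitely many of them.

**Lemma 2.4.** *If $u\in\mathcal B$ is stationary, there is $c>0$ such that $u(x)\ge u(\bar x)-c\|x-\bar x\|^2$ near $\bar x$.*

*Proof.* Assume $u(0)=0$ and put $\omega(t)=-\min_{\|x\|\le t}u(x)$. For small $t$ this function is finite, nonnegative and nondecreasing. Take $P$ from (2.4) with $\delta=1/2$. Set $\beta=1-1/(2P)$ and $r_k=2^{-k-1}$, and choose an integer $J$ with $\beta^J\le1/8$.

There is $M>0$ such that, for all small $t$,
$$\operatorname{meas}\{z\in B(0,2)\mid u_t(z)<-M\}<\tfrac12\operatorname{meas}B(0,r_J).\tag{2.5}$$
Otherwise (F), applied to sets $\{u_{t_i}<-i\}$ with $t_i\to0^+$, would contradict stationarity.

Fix a small $t$ and a unit vector $d$, and let
$$H_k=\sup_{B(d,r_k)}(-M-u_t).$$
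Suppose that $0\le k<J$ and $H_k\ge P^2$. In (2.4) take $r=r_{k+1}$, $b=-M-H_k$ and $\eta=H_k/(2P)\ge Pr$. Since $b+P\eta<-M$, the conclusion of (2.4) is false by (2.5). Therefore $\inf_{B(d,r)}u_t>b+\eta$, which gives $H_{k+1}\le\beta H_k$.

As $H_{k+1}\le H_k$ always, we obtain $H_{k+1}\le\max\{P^2,\beta H_k\}$ for all $k<J$. Moreover, $H_0\le2t^{-2}\omega(2t)$ and $-u_t(d)\le M+H_J$. Hence
$$-u(td)\le c_1t^2+\tfrac18\omega(2t),\qquad c_1=(M+P^2)/2.$$
This holds for all unit $d$ and all $t$ in some interval $(0,t_0]$. The right-hand side is nondecreasing in $t$, so
$$\frac{\omega(t)}{t^2}\le c_1+\frac12\,\frac{\omega(2t)}{(2t)^2},\qquad 0<t\le t_0.$$
The quotient $\omega(t)/t^2$ is bounded on $[t_0,2t_0]$. By iteration it is bounded on $(0,t_0]$. □

The next lemma moves a low value of $u_t$ onto a prescribed line. It takes the place of the Lipschitz estimates (3.14) and (3.15) of [12].

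**Lemma 2.5.** *Let $u\in\mathcal B_{<1}\cup\mathcal B_\pm$ be stationary. Suppose that $\|d\|=1$, $t_i\to0^+$, $d_i\to d$, $d_i'\to d$ and $u_{t_i}(d_i)\to a\in E_1$. Then there are $\tau_i\to0$ such that*
$$\limsup_{i\to\infty}u_{t_i}(d_i'+\tau_id)\le a.$$
*If $u\in\mathcal B_\pm$, one can take $\tau_i=0$.*

*Proof.* By Lemma 2.4, there is $H\ge1$ such that $u_{t_i}\ge a+1-H$ on $B(0,2)$ for large $i$.

If $u\in\mathcal B_\pm$, apply Lemma 2.3(ii) to $z\mapsto u_{t_i}(d+z/2)-(a+1-H)$. The constants do not depend on $i$, by (2.3) for $\pm u$ and the boundedness of $u_{t_i}(d_i)$. So the functions $u_{t_i}$ are equicontinuous on $B(d,1/8)$, and the assertion follows.

Now let $u\in\mathcal B_\theta$ with $\theta<1$, and put
$$\alpha=(1-\theta)/2,\qquad\kappa=\alpha/(4K).$$
Let $z_i$ be the orthogonal projection of $d_i$ onto the line $\{d_i'+\tau d\mid\tau\in E_1\}$. Then $z_i\to d$. By a diagonal choice, it suffices to show that for each $r\in(0,1/4]$ and all large $i$ there is $|\tau|\le r$ with $u_{t_i}(z_i+\tau d)\le a+r$.

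Suppose that this fails for some $r$ and infinitely many $i$. For such large $i$, consider the cylinder
$$Z=\{z_i+\tau d+y\mid|\tau|\le r,\ y\perp d,\ \|y\|\le\kappa r\}\subset B(d,1/2)$$
and the function
$$\varphi(z_i+\tau d+y)=a+r-H\left[\Big(\frac{\|y\|}{\kappa r}\Big)^\alpha+\frac{\tau^2}{r^2}\right].$$
We have $\varphi\le u_{t_i}$ on the boundary of $Z$ and on its axis. We claim that this holds throughout $Z$.

Otherwise the lower semicontinuous function $u_{t_i}-\varphi$ attains a negative minimum at an interior point with $y\ne0$. There $(q,A)=(\nabla\varphi,\nabla^2\varphi)$ is a subjet of $u_{t_i}$. Set $s=H\alpha(\kappa r)^{-\alpha}\|y\|^{\alpha-2}$. Since $s\ge H\alpha(\kappa r)^{-2}$,
$$\frac{2H}{r^2}\le\frac{\alpha s}{8K^2}\le s.$$
The eigenvalues of $A$ are $(1-\alpha)s$, $-2H/r^2$, and $-s$ with multiplicity $n-2$. Thus
$$\sigma_1(A)=(1-\alpha)s,\qquad\sigma_2(A)^-\le\frac{\alpha s}{8K^2},\qquad\sigma_n(A)^-\le s.$$
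Furthermore,
$$K<\frac{H\alpha}{\kappa r}\le s\|y\|\le\|q\|\le s\|y\|+\frac{2H}r\le\frac{\alpha s}{4K}+\frac{\alpha s}{8K^2}.$$
Now (2.3) yields $1-\alpha\le\alpha/2+\theta=1-3\alpha/2$, which is impossible. This proves the claim.

For large $i$ we have $d_i\in Z$, and so
$$u_{t_i}(d_i)\ge a+r-H\big(\|d_i-z_i\|/(\kappa r)\big)^\alpha\to a+r$$
along the indices considered. This contradicts $u_{t_i}(d_i)\to a$. □

**Theorem 2.6.** *Let $u^1,\dots,u^N\in\mathcal B$ be stationary, let $\Psi=\max_k(u^k-u^k(\bar x))$, and let $d\ne0$.*

(i) *We have $\mathrm d^2\Psi(d)=\underline\partial_e^2\Psi(d)$.*

(ii) *If $N=1$ and $u^1\in\mathcal B_{<1}$, or if all $u^k\in\mathcal B_\pm$, then $\mathrm d^2\Psi(d)=\underline\partial^2\Psi(d)$.*

*Proof.* We may assume $\|d\|=1$ and, by (2.1), $a=\mathrm d^2\Psi(d)<\infty$. Lemma 2.4 shows that the functions $u^k_t$ are uniformly bounded below on $B(0,2)$, so $a$ is finite. Choose $t_i\to0^+$ and $d_i\to d$ with $\Psi_{t_i}(d_i)\to a$. After passing to a subsequence, each $u^k_{t_i}(d_i)$ has a finite limit not exceeding $a$. In view of (2.1), it remains to bound the right-hand sides above by $a$.

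(i) Passing to a diagonal subsequence, we may assume that the limits
$$b_k(r)=\lim_{i\to\infty}\inf_{B(d,r)}u^k_{t_i}$$
exist for all $k$ and $r=1/2,1/4,\dots$ They are finite, at most $a$, and do not decrease as $r$ decreases. Hence $b_k(r)-b_k(2r)\to0$ as $r\to0$.

Take $P$ so that (2.4) holds for all $u^k$ with $\delta=1/(2N)$, and fix $\eta>0$. Every sufficiently small dyadic $r$ satisfies $Pr\le\eta$ and $b_k(r)<b_k(2r)+\eta$ for all $k$. For such $r$ and large $i$, (2.4) applies to $u^k_{t_i}$ with $b=\inf_{B(d,2r)}u^k_{t_i}\le a+\eta$. Removing the $N$ exceptional sets, we get
$$\operatorname{meas}\{z\in B(d,r)\mid\Psi_{t_i}(z)\le a+(P+1)\eta\}\ge\tfrac12\operatorname{meas}B(d,r).$$
By (F), $\underline\partial^2\Psi\le a+(P+1)\eta$ on a subset of $B(d,r)$ of positive measure. Since $r$ is arbitrarily small, $\underline\partial_e^2\Psi(d)\le a+(P+1)\eta$. Now let $\eta\to0$.

(ii) Lemma 2.5 with $d_i'=d$ gives $\tau_i\to0$ such that $\limsup\Psi_{t_i}((1+\tau_i)d)\le a$. In the second case we take $\tau_i=0$ for all $k$. Since
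$$\Psi_{t_i}((1+\tau_i)d)=(1+\tau_i)^2\Psi_{(1+\tau_i)t_i}(d),\tag{2.6}$$
it follows that $\underline\partial^2\Psi(d)\le a$. □

## 3. The second order optimality conditions for balanced problems

We begin with minimization over a neighbourhood of $\bar x$.

**Theorem 3.1.** *If $f\in\mathcal B$, then*
$$\liminf_{x\to\bar x}\frac{2(f(x)-f(\bar x))}{\|x-\bar x\|^2}=\operatorname*{ess\,inf}_{\|d\|=1}\underline\partial^2f(d),\tag{3.1}$$
*with respect to the surface measure. If $f\in\mathcal B_{<1}\cup\mathcal B_\pm$, then $\bar x$ is a minimum of order two if and only if $\underline\partial^2f(d)>0$ for all $d\ne0$.*

*Proof.* By compactness, the left-hand side of (3.1) equals $\min_{\|d\|=1}\mathrm d^2f(d)$. So it does not exceed the right-hand side. Conversely, let $\underline\partial^2f\ge b\in E_1$ almost everywhere on the unit sphere. By homogeneity, $f$ is stationary and $\underline\partial_e^2f(d)\ge b$ for every unit $d$. Theorem 2.6(i) gives $\mathrm d^2f(d)\ge b$, which proves (3.1).

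In the second assertion necessity is clear. If $\underline\partial^2f(d)>0$ for all $d\neq0$, then $f$ is stationary, and the above minimum is positive by Theorem 2.6(ii). □

We turn to the constrained problem
$$\text{minimize }f(x)\quad\text{subject to}\quad g_j(x)\le0,\ j=1,\dots,\ell,\quad h_k(x)=0,\ k=1,\dots,m.\tag{3.2}$$
The data are arbitrary real functions defined near a point $\bar x$ of the feasible set $R$. For $\nu=(\lambda_0,\lambda,\mu)$ put
$$\mathcal L_\nu=\lambda_0f+\sum_{j=1}^\ell\lambda_jg_j+\sum_{k=1}^m\mu_kh_k.$$
We call $\nu$ a *multiplier* if
$$\lambda_0\ge0,\qquad\lambda_j\ge0,\quad\lambda_jg_j(\bar x)=0\quad(j=1,\dots,\ell),\qquad\mathcal L_\nu\text{ is stationary}.\tag{3.3}$$
For stable data the last requirement is precisely $\nabla\mathcal L_\nu(\bar x)=0$. For a nonempty finite set $V$ of multipliers, let
$$\Psi_V=\max_{\nu\in V}\big(\mathcal L_\nu-\mathcal L_\nu(\bar x)\big).$$

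The tangent cone $T(\bar x)$ consists of those $d$ for which there are $t_i\to0^+$ and $d_i\to d$ with $\bar x+t_id_i\in R$. Let $T_0(\bar x)$ be the subcone of those $d$ for which the sequences can be chosen so that also
$$\limsup_{i\to\infty}t_i^{-1}\big(f(\bar x+t_id_i)-f(\bar x)\big)\le0.$$

**Theorem 3.2.** *Suppose that for each $d\in T_0(\bar x)$, $d\ne0$, at least one of the following conditions holds.*

(a) *There is a multiplier $\nu$ with $\mathcal L_\nu\in\mathcal B_{<1}$ and $\underline\partial^2\mathcal L_\nu(d)>0$.*

(b) *There is a nonempty finite set $V$ of multipliers, with Lagrangians in $\mathcal B_\pm$, such that $\underline\partial^2\Psi_V(d)>0$.*

(c) *There is a nonempty finite set $V$ of multipliers, with Lagrangians in $\mathcal B$, such that $\underline\partial_e^2\Psi_V(d)>0$.*

*Then $\bar x$ is a minimum of order two for problem (3.2).*

*Proof.* If not, there are $x_i=t_id_i\in R$ with $t_i\to0^+$, $\|d_i\|=1$ and $f(x_i)-f(0)\le t_i^2/i$. We may assume $d_i\to d$. Then $d\in T_0(0)$ and $\|d\|=1$. Take the set $V$ belonging to $d$, with $V=\{\nu\}$ in case (a). By (3.3) and feasibility,
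$$\mathcal L_\nu(x_i)-\mathcal L_\nu(0)\le\lambda_0t_i^2/i\qquad\forall\nu\in V.$$
Hence $\mathrm d^2\Psi_V(d)\le0$. In each of the three cases, Theorem 2.6 gives $\mathrm d^2\Psi_V(d)>0$, a contradiction. □

When (2.2) is vacuous, we recover the known condition in which the multiplier may depend on the cluster point (cf. [4, 5, 7]). It contains [12, Theorem 3.9].

**Corollary 3.3.** *Let the components of $F=(f,g,h)$ be stable. Suppose that for each nonzero $d\in T_0(\bar x)$ and each cluster point $z$ of*
$$2t^{-2}\big(F(\bar x+td)-F(\bar x)-t\nabla F(\bar x)d\big),\qquad t\to0^+,$$
*there is a multiplier $\nu$ with $\nu\cdot z>0$. Then $\bar x$ is a minimum of order two for (3.2).*

*Proof.* The multipliers form a polyhedral cone. Let $V$ be a finite set generating it. The displayed quotient is bounded, so $\underline\partial^2\Psi_V(d)=\max_{\nu\in V}\nu\cdot z$ for some cluster point $z$. This number is positive, and (b) holds by Example 2.2(a). □

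Examples 2.2(b) and (c) give two cases in which the data need not be stable.

**Corollary 3.4.** *Assume that near $\bar x$ either all data are continuous with bounded distributional Laplacians, or $f,g_j$ are semiconcave and $h_k\in C^{1,1}$. If $\nu$ satisfies (3.3) and $\underline\partial^2\mathcal L_\nu(d)>0$ for all nonzero $d\in T_0(\bar x)$, then $\bar x$ is a minimum of order two for (3.2).*

**Example 3.5.** For general data, stationarity in (3.3) cannot be replaced by $\nabla\mathcal L_\nu(\bar x)=0$. Minimize the semiconcave $C^1$ function $f=x_1^2-|x_2|^{3/2}$ subject to $x_2-|x_1|^{7/6}=0$. Here $\nabla f(0)=0$, $T(0)$ is the first axis, and $\underline\partial^2f(d)=2\|d\|^2$ on it. But $f=x_1^2-|x_1|^{7/4}<0$ at all small feasible points $x\ne0$.

For stable constraints we can prove a converse. Let $F_0=f-f(\bar x)$, and let $F_1,\dots,F_N$ list the active functions $g_j$ and the functions $\pm h_k$. Write
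$$F_k(x)=a_k\cdot(x-\bar x)+u^k(x),$$
where $a_k=\nabla F_k(\bar x)$ for $k\ge1$ and $a_0$ is a given vector. Set
$$\mathcal M=\Big\{\lambda\in E_{N+1}\ \Big|\ \lambda\ge0,\ \sum_{k=0}^N\lambda_k=1,\ \sum_{k=0}^N\lambda_ka_k=0\Big\},\qquad\Psi=\max_{\lambda\in\mathcal M}\sum_{k=0}^N\lambda_kF_k.$$
Property (i) below is known as essential local minimality of second order (cf. [3]).

**Theorem 3.6.** *Let all $g_j,h_k$ be stable, and let $u^0\in\mathcal B_{<1}\cup\mathcal B_\pm$ be stationary. Assume the Kuhn-Tucker condition that some $\lambda\in\mathcal M$ has $\lambda_0>0$. Then the following are equivalent.*

(i) *There is $c>0$ such that $\max_kF_k(x)\ge c\|x-\bar x\|^2$ near $\bar x$.*

(ii) *$\underline\partial^2\Psi(d)>0$ for every $d\ne0$ with $a_k\cdot d\le0$, $k=0,\dots,N$.*

*They imply that $\bar x$ is a minimum of order two for (3.2). The converse holds if, near $\bar x$, $f$ is Lipschitz and $\operatorname{dist}(x,R)\le C\max\{0,F_1(x),\dots,F_N(x)\}$ for some $C$.*

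*Proof.* By linear programming duality,
$$\psi(z):=\max_{\lambda\in\mathcal M}\lambda\cdot z=\min_{w\in E_n}\max_k(a_k\cdot w+z_k).$$
The function $\psi$ is continuous and nondecreasing in each variable, and $\Psi_t=\psi(u_t^0,\dots,u_t^N)$. On $B(0,2)$ the functions $u_t^k$, $k\ge1$, are uniformly bounded and uniformly Lipschitz. The functions $u_t^0$ are uniformly bounded below by Lemma 2.4.

Suppose that $t_i\to0^+$, $d_i\to d$, $\|d\|=1$ and $\limsup\Psi_{t_i}(d_i)\le0$. The Kuhn-Tucker condition then bounds $u^0_{t_i}(d_i)$ above. After passing to a subsequence, $u^k_{t_i}(d_i)\to z_k$ for all $k$, with $\psi(z)\le0$. For any $d_i'\to d$, Lemma 2.5 applied to $u^0$ and the Lipschitz bound for the other $u^k$ give $\tau_i\to0$ such that
$$\limsup_{i\to\infty}u^k_{t_i}(d_i'+\tau_id)\le z_k,\qquad k=0,\dots,N.\tag{3.4}$$

If (i) fails, there are such sequences with $F_k(t_id_i)\le t_i^2/i$ for all $k$. The lower bounds on $u_t^k$ give $a_k\cdot d\le0$. Taking $d_i'=d$ in (3.4) and using (2.6), we get $\underline\partial^2\Psi(d)\le0$. So (ii) fails.

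If (ii) fails for a unit vector $d$, there are such sequences with $d_i=d$. Choose $w$ with $a_k\cdot w+z_k\le0$ for all $k$, and take $d_i'=d+t_iw/2$. The points $x_i=t_i(d_i'+\tau_id)$ satisfy $\|x_i\|/t_i\to1$ and
$$2t_i^{-2}F_k(x_i)=2t_i^{-1}(1+\tau_i)\,a_k\cdot d+a_k\cdot w+u^k_{t_i}(d_i'+\tau_id).$$
By (3.4) the upper limit is nonpositive for every $k$. So (i) fails.

Since $F_k\le0$ on $R$ for $k\ge1$, (i) implies minimality of order two. Finally, let the additional assumptions hold and let (i) fail along $x_i\to0$. There are $x_i'\in R$ with $\|x_i'-x_i\|=o(\|x_i\|^2)$. Then $f(x_i')-f(0)\le o(\|x_i'\|^2)$, so $0$ is not a minimum of order two. □

## 4. The sharpness of the second order conditions

Call a nonempty closed set $\Gamma$ of symmetric $n\times n$ matrices an *admissible cone* if $A'\in\Gamma$ whenever $A'\le sQ^TAQ$ with $A\in\Gamma$, $s\ge0$ and $Q$ orthogonal. Convexity is not required. Let $\mathcal F(\Gamma)$ consist of the real functions, lower semicontinuous near $\bar x$, for which there is $C\geq0$ such that
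$$A-CI\in\Gamma\qquad\text{for all subjets }(p,A)\text{ at all points near }\bar x.$$
Every such class contains the $C^{1,1}$ functions. Put
$$A_1=\operatorname{diag}(1,0,-1,\dots,-1),\qquad A_0=\operatorname{diag}(1,0,\dots,0).$$
For $n=2$ both matrices equal $\operatorname{diag}(1,0)$.

**Theorem 4.1.** *For an admissible cone $\Gamma$ the following are equivalent.*

(i) *$A_1\notin\Gamma$.*

(ii) *$\mathcal F(\Gamma)\subset\mathcal B_{<1}$.*

(iii) *In every problem (3.2), if a multiplier $\nu$ satisfies $\mathcal L_\nu\in\mathcal F(\Gamma)$ and $\underline\partial^2\mathcal L_\nu>0$ on $T(\bar x)\setminus\{0\}$, then $\bar x$ is a minimum of order two.*

(iv) *Every $C^1$ function $f\in\mathcal F(\Gamma)$ with $\nabla f(\bar x)=0$ and $\underline\partial^2f>0$ on $E_n\setminus\{0\}$ has a local minimum at $\bar x$.*

*Proof.* Assume (i). By closedness, $A_1-\delta I\notin\Gamma$ for some $\delta\in(0,1)$. Let $A\in\Gamma$ with $\sigma_1(A)=(1-\delta)s>0$. If both $\sigma_2(A)\ge-\delta s$ and $\sigma_n(A)\ge-(1+\delta)s$, then $A\ge s(A_1-\delta I)$ in an eigenbasis, contrary to admissibility. Hence
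$$\sigma_1(A)\le\frac1\delta\sigma_2(A)^-+\frac{1-\delta}{1+\delta}\sigma_n(A)^-\qquad\forall A\in\Gamma.$$
Adding $CI$ to $A$ preserves this inequality up to an additive constant. This gives (ii). Theorem 3.2(a) shows that (ii) implies (iii), and (iii) clearly implies (iv).

It remains to construct a counterexample to (iv) when $A_1\in\Gamma$. Write $x=(\xi,y)\in E_1\times E_{n-1}$ and $\rho=\|y\|$. With $\chi$ from Example 1.1 and $j\ge3$, set
$$W_j(\rho)=-\frac{\log(\rho^2+j^{-2})}{2\log j},\qquad\delta_j=(\log j)^{-1/2},$$
$$f(x)=\rho^2+\sum_{j\ge3}4^{-j}\chi(2^jx)^2\big(W_j(2^j\rho)-\delta_j\big).\tag{4.1}$$
We have $W_j(0)=1$ and $|W_j|\le1$ on $[0,2]$, while $W_j\to0$ uniformly on compact subsets of $(0,2]$. With $s_j(\rho)=\big((\rho^2+j^{-2})\log j\big)^{-1}$, differentiation gives
$$W_j'=-\rho s_j,\qquad\rho^2s_j\le1,\qquad(W_j')^2\le s_j,\qquad|W_j''|\le s_j\le j^2.\tag{4.2}$$
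Thus $f$ is smooth off the origin and satisfies (1.1). In particular, $f\in C^1$ and $\nabla f(0)=0$.

*Behaviour along rays.* On the axis $\rho=0$ all terms of (4.1) are nonnegative, and for small $x\neq0$ one index satisfies $1/2\le2^j\|x\|\le1$. Hence $\underline\partial^2f(d)\ge2\|d\|^2$ for $d$ on the axis.

Let $d=(\xi,y)$ with $y\ne0$. The terms which do not vanish at $td$ satisfy $4^{-j}\le16t^2\|d\|^2$ and $\|y\|/(4\|d\|)\le2^jt\|y\|\le2$. Their sum is therefore $o(t^2)$, and $\underline\partial^2f(d)=2\|y\|^2>0$.

*Absence of a minimum.* Take $\|x\|=2^{-k}$ and $\rho=2^{-k}/\log k$. Only $j=k-1,k$ contribute. For these indices and large $k$,
$$W_j(2^j\rho)\le\frac{\log(2\log k)}{\log j}\le\frac{\delta_j}2.$$
Consequently, $4^kf(x)\le(\log k)^{-2}-\delta_k/2<0$ for large $k$.

*The Hessian bound.* Regard $G=\chi^2(W_j-\delta_j)$ as a function of $(\xi,\rho)$. Since $(\chi^2)_\xi=O(\chi)$ and $(\chi^2)_\rho=O(\rho)$, (4.2) gives, uniformly in $j$,
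$$G_{\xi\xi}=O(1),\qquad G_{\xi\rho}^2=O(1+\chi^2s_j),$$
$$G_{\rho\rho}\le\chi^2s_j+O(1),\qquad G_\rho/\rho=-\chi^2s_j+O(1).$$
Put $s=\sum_j\chi(2^jx)^2s_j(2^j\rho)$. At most three terms occur at each point, so there is $c>0$ such that, for $\rho>0$,
$$f_{\xi\xi}\le c,\qquad f_{\xi\rho}^2\le c(1+s),\qquad f_{\rho\rho}\le s+c,\qquad f_\rho/\rho\le-s+c.$$
The eigenvalues of $\nabla^2f$ are $f_\rho/\rho$, with multiplicity $n-2$, and those of
$$D=\begin{pmatrix}f_{\xi\xi}&f_{\xi\rho}\\ f_{\xi\rho}&f_{\rho\rho}\end{pmatrix}.$$
The smaller eigenvalue of $D$ is at most $f_{\xi\xi}\le c$. The diagonal entries of $(s+2c+1)I-D$ are at least $s+1$ and $c+1$, so their product exceeds $f_{\xi\rho}^2$. Hence the larger eigenvalue of $D$ is at most $s+2c+1$. In a suitably ordered eigenbasis we thus have
$$\nabla^2f-(2c+1)I\le sA_1.$$
So the left-hand side belongs to $\Gamma$. By closedness, this also holds at the points $x\ne0$ of the axis. At the origin, $f=O(\|x\|^2)$ bounds the matrices of all subjets above by a multiple of $I$. Therefore $f\in\mathcal F(\Gamma)$, and (iv) fails. □

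**Theorem 4.2.** *For an admissible cone $\Gamma$ the following are equivalent.*

(i) *$A_0\notin\Gamma$.*

(ii) *$\mathcal F(\Gamma)\subset\mathcal B$.*

(iii) *In every problem (3.2), if a multiplier $\nu$ satisfies $\mathcal L_\nu\in\mathcal F(\Gamma)$ and $\underline\partial_e^2\mathcal L_\nu>0$ on $T(\bar x)\setminus\{0\}$, then $\bar x$ is a minimum of order two.*

(iv) *Every $C^1$ function $f\in\mathcal F(\Gamma)$ with $\nabla f(\bar x)=0$ and $\underline\partial^2f(d)\ge\|d\|^2$ for all $d$ has a local minimum at $\bar x$.*

*Proof.* If (i) holds, then $A_0-\delta I\notin\Gamma$ for some $\delta\in(0,1)$. The preceding argument gives $\sigma_1(A)\le\delta^{-1}\sigma_n(A)^-$ on $\Gamma$, and hence (ii). Theorem 3.2(c) shows that (ii) implies (iii), and (iii) implies (iv).

Let $A_0\in\Gamma$ and take $f$ from Example 1.1. At every $x\ne0$, the restriction of the form $\nabla^2f(x)$ to the hyperplane $\{d\mid d_n=0\}$ is bounded by a constant $c$ independent of $x$. By the minimax principle, $\sigma_2(\nabla^2f(x))\le c$. Thus $\nabla^2f(x)-cI\le sA_0$ in an eigenbasis, for some $s\ge0$. The origin is treated as before. So $f\in\mathcal F(\Gamma)$, and (iv) fails. □

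**Corollary 4.3.** *For $n\ge3$, the class $\mathcal B_{<1}$ in Theorems 3.1 and 3.2(a) cannot be replaced by $\mathcal B_1$.*

*Proof.* The cone $\Gamma=\{A\mid\sigma_1(A)+\sigma_n(A)\le0\}$ is admissible, contains $A_1$, and satisfies $\mathcal F(\Gamma)\subset\mathcal B_1$. Apply Theorem 4.1. □

## References

[1] *D. Bednařík and K. Pastor*: On second-order conditions in unconstrained optimization. Math. Program. *113* (2008), 283–298.

[2] *M. G. Crandall, H. Ishii and P.-L. Lions*: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. *27* (1992), 1–67.

[3] *H. Gfrerer*: Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. SIAM J. Control Optim. *45* (2006), 972–997.

[4] *I. Ginchev and A. Guerraggio*: Second-order conditions for constrained vector optimization problems with $\ell$-stable data. Optimization *60* (2011), 179–199.

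[5] *I. Ginchev, A. Guerraggio and M. Rocca*: Second-order conditions in $C^{1,1}$ constrained vector optimization. Math. Program. *104* (2005), 389–405.

[6] *I. Ginchev, A. Guerraggio and M. Rocca*: From scalar to vector optimization. Appl. Math. *51* (2006), 5–36.

[7] *C. Gutiérrez, B. Jiménez and V. Novo*: On second-order Fritz John type optimality conditions in nonsmooth multiobjective programming. Math. Program. *123* (2010), 199–223.

[8] *F. R. Harvey and H. B. Lawson, Jr.*: Removable singularities for nonlinear subequations. arXiv:1303.0437.

[9] *C. Imbert and L. Silvestre*: Estimates on elliptic equations that hold only where the gradient is large. J. Eur. Math. Soc. *18* (2016), 1321–1338. Theorem numbers refer to arXiv:1306.2429.

[10] *V. I. Ivanov*: Potentialities of nonsmooth optimization. arXiv:1311.2367.

[11] *P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat*: Second-order subdifferential optimality conditions in nonsmooth optimization. arXiv:2312.16277.

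[12] *L. Liu and M. Křížek*: The second order optimality conditions for nonlinear mathematical programming with $C^{1,1}$ data. Appl. Math. *42* (1997), 311–320.

[13] *R. T. Rockafellar and R. J.-B. Wets*: Variational Analysis. Springer, Berlin, 1998.

[14] *M. Studniarski*: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. SIAM J. Control Optim. *24* (1986), 1044–1049.

[15] *F. Wang and W. Song*: On second-order sufficient conditions in constrained nonsmooth optimization. Commun. Math. Res. *26* (2010), 203–210.
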